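# Heterogeneous Differential Privacy for Colluding Recipients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous differential privacy lets each item of a profile carry its own privacy budget. The budget that a user accepts for an item also depends on who receives the answer, and recipients can compare their answers. We study the release of one real-valued function to many recipients, each with its own privacy vector. Every coalition must respect the largest budget that one of its members holds on each item. For homogeneous budgets, this is known to be possible with no loss of accuracy. For privacy vectors, we determine the worst-case loss up to absolute constants. If at most $w$ of the vectors are pairwise incomparable, the error grows by a factor $\Theta(\sqrt w)$ under pure differential privacy and $\Theta(w^{1/3})$ under Gaussian differential privacy. For counts and scalar products with $n$ terms, the factor is $\Theta(\min(w,n)^{1/3})$ in both models. In the pure model, this last rate is attained by a stretching mechanism whose shrinkage matrix is computed from its own Gaussian noise.

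## 1 Introduction

A statistic computed from personal data seldom has a single audience. The similarity between two profiles, for example, may be passed to friends, to a recommendation service and to advertisers. A user may let her medical bookmarks influence what one of them sees and her political bookmarks influence what another sees. Neither recipient is then more trusted than the other, and she cannot stop them from sharing their answers.

Alaggan, Gambs and Kermarrec [1] introduced *heterogeneous differential privacy* (HDP), in which a privacy vector gives each item a weight and weight zero forbids any influence on the output. They present HDP as a complement to access control, which decides who may see each item. Using the two together means having one privacy vector per recipient. This leads to our question: *can every recipient get the accuracy that its own vector permits, without a coalition learning more about an item than its best-placed member may?*

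When each recipient has a single number $\varepsilon$, the answer is yes. One derives the noisier answers from the more accurate ones [2–5]. Privacy vectors are only partially ordered, so there may be no most accurate answer to start from. To our knowledge, the only general method available for $K$ incomparable vectors is composition, which multiplies the noise by $K$ under pure privacy and by $\sqrt K$ under Gaussian privacy. We know of no earlier lower bound.

We call the unavoidable factor in the error the *price of collusion*. Its worst case is governed by the *width* $w$ of the family of vectors, that is, the largest number of pairwise incomparable ones.

| Function | Pure privacy | Gaussian privacy |
|---|---|---|
| Arbitrary real-valued function | $\Theta(w^{1/2})$ | $\Theta(w^{1/3})$ |
| Count or scalar product with $n$ terms | $\Theta(\min(w,n)^{1/3})$ | $\Theta(\min(w,n)^{1/3})$ |

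The constants are absolute, and the number of recipients is otherwise unrestricted. The loss can be severe even for a count of $n$ bits. There are $n$ recipients who could each be served alone with error $3n^{2/3}$, yet any collusion-resistant release gives one of them error at least $n/4$.

Section 2 recalls the notions that we need. Section 3 defines the price of collusion, describes a mechanism for arbitrary functions and gives the matching lower bounds. Section 4 treats the scalar product, the function used for semantic clustering in [1]. Section 5 discusses earlier work, and Section 6 concludes with limitations. All proofs are in the Appendix.

## 2 Background

We first recall HDP and its Gaussian variant (Section 2.1), and then fix some notation (Section 2.2).

### 2.1 Heterogeneous Differential Privacy

A *profile* is a vector $x$ in a set $D\subseteq\mathbb R^n$, and its coordinates are *items*. We assume only that $D$ is closed under setting coordinates to zero. This covers $\{0,1\}^n$ and the semi-balanced sets of [1]. We write $x\sim_i x'$ if $x,x'\in D$ agree outside item $i$.

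In [1], a parameter $\varepsilon$ and a privacy vector $v\in[0,1]^n$ give item $i$ the budget $\varepsilon v_i$. We take $\varepsilon\le 1$ and work with the *budget vector* $u=\varepsilon v\in[0,1]^n$.

**Definition 1 (Pure and Gaussian $u$-privacy).** A randomized function $M$ on $D$ is $u$-private in the *pure model* [1, 6] if, for every item $i$, all $x\sim_i x'$ and all events $E$,
$$\Pr[M(x)\in E]\le e^{u_i}\Pr[M(x')\in E].$$
In the *Gaussian model*, a per-item form of Gaussian differential privacy [7], the condition is instead
$$\Phi^{-1}(\Pr[M(x)\in E])\le \Phi^{-1}(\Pr[M(x')\in E])+u_i,$$
where $\Phi$ is the standard normal distribution function.

We use the following standard facts [6, 7].

1. Both notions are preserved by post-processing. Running independent mechanisms costs at most the sum of their budgets.
2. Suppose that independent noise is added to several statistics, and measure the change of each statistic in units of its noise scale. With Laplace noise, the result is pure $u$-private if item $i$ always causes a change of $\ell_1$ norm at most $u_i$. The same holds in the Gaussian model with Gaussian noise, standard deviations and the $\ell_2$ norm.
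3. In both models, $x\sim_i x'$ implies
$$\chi^2\big(M(x)\,\|\,M(x')\big)\le 4u_i^2. \tag{1}$$

For (1), in the pure model the likelihood ratio is within $e^{u_i}-1\le 2u_i$ of one. In the Gaussian model, Blackwell's theorem makes the two laws a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(u_i,1)$ [7], so their divergence is at most $e^{u_i^2}-1$.

### 2.2 Preliminaries

The *modular global sensitivity* of $f:D\to\mathbb R$ is $S_i(f)=\sup_{x\sim_i x'}|f(x)-f(x')|$. Throughout, $f$ is non-constant and every $S_i(f)$ is finite. For a set $I$ of items, $x^{-I}$ denotes $x$ with the items of $I$ set to zero, and $u(I)=\sum_{i\in I}u_i$. We measure accuracy by
$$\operatorname{err}(M)=\sup_{x\in D}\mathbb E|M(x)-f(x)|,\qquad \operatorname{opt}(u)=\inf_{M\ u\text{-private}}\operatorname{err}(M).$$
The infimum is taken in the model under discussion.

Budget vectors are ordered coordinatewise. By Dilworth's theorem [8], a finite family of width $w$ can be partitioned into $w$ totally ordered subfamilies, called *chains*.

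## 3 The Price of Collusion

After the definitions (Section 3.1), we construct the Pooling Mechanism (Section 3.2) and show that its dependence on the width is optimal (Section 3.3).

### 3.1 Definitions

There are $K$ recipients, and recipient $a$ has a public budget vector $u^a$. A trusted curator computes possibly correlated answers $M_1(x),\dots,M_K(x)$ and sends $M_a(x)$ to $a$.

**Definition 2 (Collusion resistance).** The mechanism $M$ is *collusion-resistant* if, for every nonempty set $A$ of recipients, $(M_a)_{a\in A}$ is $u^A$-private, where $u^A_i=\max_{a\in A}u^a_i$.

**Definition 3 (Price of collusion).** The *price* of $f$ for the family $(u^a)$ is
$$\inf_{M\text{ collusion-resistant}}\ \max_a\ \frac{\operatorname{err}(M_a)}{\operatorname{opt}(u^a)}.$$

Each recipient is thus compared with the best mechanism designed for it alone, and the price is at least $1$.

Access control corresponds to budgets in $\{0,\varepsilon\}$. Definition 2 then asks that the whole release be $\varepsilon$-differentially private, and that a coalition learn nothing about an item denied to all its members.

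### 3.2 The Pooling Mechanism

Answering every recipient separately requires a lot of noise. Giving everybody the same answer causes a lot of distortion, because that answer must obey every restriction at once. The Pooling Mechanism balances these two costs by sharing answers within groups.

#### 3.2.1 Estimating the Error of a Single Recipient

**Definition 4 (Modulus).** The modulus of $f$ at $u$ is
$$\omega(u)=\sup\{|f(x)-f(x^{-I})| : x\in D,\ u(I)\le 1\}.$$

Our assumptions on $f$ give $0<\omega(u)<\infty$. The first lemma is the usual two-point bound.

**Lemma 1 (The modulus bounds the error).** In both models, $\operatorname{opt}(u)\ge\omega(u)/4$.

*Proof.* See Appendix. ∎

The second lemma says that distortions merely add up when one function has to serve several vectors.

**Lemma 2 (A common approximation).** Let $(u^b)$ be a finite nonempty family of budget vectors, and let $r_b\ge\omega(u^b)$. There is a function $g:D\to\mathbb R$ such that
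$$\sup_x|g(x)-f(x)|\le\sum_b r_b\qquad\text{and}\qquad S_i(g)\le 4\min_b r_bu^b_i\quad\text{for all }i.$$

*Proof.* See Appendix. ∎

**Remark 1 (One recipient).** For a single vector, take $r=\omega(u)$ and add noise of scale $4\omega(u)$ to $g$. This shows that $\omega(u)/4\le\operatorname{opt}(u)\le5\omega(u)$. It applies in particular to the $\ell_0$ norm and, on a bounded domain, to the minimum. Both are named in [1] as unsuitable for the Stretching Mechanism.

#### 3.2.2 Constructing the Answers

Fix integers $L$ and $q$ with $Lq\ge w$. Partition the recipients into $w$ chains, and group these into at most $q$ *pools* of at most $L$ chains each. The *level* of recipient $a$ is $k(a)=\lceil\log_2\omega(u^a)\rceil$. For each pool $P$ and each level $k$ occurring in it, the curator proceeds as follows.

1. From each chain of $P$, and for each level $l\le k$ occurring in that chain, select a recipient whose vector is least among those of level $l$.
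2. Apply Lemma 2 to the selected recipients, with $r_b=2^{k(b)}$, to obtain $g_{P,k}$.
3. Add independent noise to $g_{P,k}(x)$. Use Laplace noise of scale $8q2^k$ in the pure model, and Gaussian noise of standard deviation $5\sqrt q\,2^k$ in the Gaussian model.
4. Send the result to all recipients of level $k$ in $P$.

Step 1 includes the recipients who are entitled to *more* accuracy than level $k$. This adds little distortion, and it makes the privacy losses of successive levels decrease geometrically. As a result, the number of levels does not appear in the bound.

**Theorem 1 (Accuracy of the Pooling Mechanism).** The Pooling Mechanism is collusion-resistant. For every $f$ and every family of width at most $w$, the price is at most $80\lceil\sqrt w\,\rceil$ in the pure model and at most $56\lceil w^{1/3}\rceil$ in the Gaussian model.

*Proof.* See Appendix. ∎

In particular, nested privacy vectors cost only a constant factor, however many there are and whether or not they are proportional.

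### 3.3 Lower Bounds

The square root in the pure model cannot be improved.

**Theorem 2 (Square-root lower bound).** For every $w$, there are a function on a Boolean cube and a family of width at most $w$ whose price in the pure model is at least $\sqrt w/40$.

*Proof.* See Appendix. ∎

The hard function is determined by a sum of $w$ numbers, and each recipient is denied one of them. Other items, open to everybody, encode an approximate copy of all these numbers. To follow the sum, each recipient has to rely on the copy of the number that it lacks. The joint answers then depend on every coordinate of the copy, and a single item can move any chosen subset of these coordinates.

The cube root is already necessary for two basic functions: the *count* $\sum_{j\le n}x_j$ on $\{0,1\}^n$, and the *scalar product* $\sum_{j\le n}x_jx_{n+j}$ on $\{0,1\}^{2n}$. We say that these have $n$ *terms*.

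**Theorem 3 (Cube-root lower bound).** Let $f$ be the count or the scalar product with $n$ terms. In both models and for every $w$, some family of width at most $w$ has price at least $\min(w,n)^{1/3}/24$.

If $n$ is the cube of a prime, there are $n$ recipients with $\operatorname{opt}(u^a)\le3n^{2/3}$ for which every collusion-resistant mechanism has $\max_a\operatorname{err}(M_a)\ge n/4$.

*Proof.* See Appendix. ∎

**Remark 2 (Access control suffices).** Both constructions use only the budget $0$ and one small positive budget $\eta$. Both proofs use only the privacy of single recipients and of the coalition of all recipients.

## 4 Application to the Scalar Product

For the scalar product in the pure model, Theorems 1 and 3 leave a gap between $w^{1/3}$ and $w^{1/2}$. We close it with a new form of stretching (Section 4.1), which we then extend to arbitrary budgets (Section 4.2).

### 4.1 Noise-Dependent Stretching

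Let $y_1,\dots,y_n\in\{0,1\}$ be the terms of $f$. Suppose that each of $K$ recipients is denied a set $T_a$ of at most $s$ terms. Put $L=\lceil K^{1/3}\rceil$. Let $\rho_j\in\{0,1\}^K$ indicate the recipients to whom term $j$ is denied, and let
$$J=\{j:\|\rho_j\|_1\le L^2\}.$$
Draw $N\sim\mathcal N(0,(12L)^2I_K)$ and an independent Laplace variable $Z$ of scale $9$. The answers are
$$M_a=\sum_{j\in J\setminus T_a}\kappa\!\left(\frac{\langle\rho_j,N\rangle}{16L^2}\right)y_j+s(Z+N_a),\qquad \kappa(t)=e^{-t^2/2}. \tag{2}$$

As in the Stretching Mechanism of [1], a diagonal matrix with entries in $[0,1]$ shrinks the terms before noise is added. Here that matrix depends on the noise. Gaussian noise ordinarily violates pure privacy for term $j$ when $|\langle\rho_j,N\rangle|$ is large, and these are the outcomes on which (2) suppresses the term. The matrix does not depend on the data, so $M_a$ remains exactly independent of the terms in $T_a$.

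**Lemma 3 (Pure privacy from Gaussian noise).** The joint output of (2) is pure private with budget $1/(2s)$ for each term. Each answer has error at most $24Ls$.

*Proof.* See Appendix. ∎

### 4.2 Arbitrary Budget Vectors

We group the recipients by the scale of their optimal error and run (2) once per scale. When the width exceeds $n$, a simpler mechanism takes over.

**Theorem 4 (Price of the scalar product).** Let $f$ be the count or the scalar product with $n$ terms. In both models, every family of width at most $w$ has price at most $192\lceil\min(w,n)^{1/3}\rceil$.

*Proof.* See Appendix. ∎

If the sizes of the two profiles are public, dividing each answer by their geometric mean gives a collusion-resistant cosine similarity.

## 5 Related Work

The closest work concerns release at several privacy levels. Xiao, Tao and Chen [2] studied collusion resistance for randomly perturbed data, and Gupte and Sundararajan [3] obtained it for differentially private counts. Koufogiannis, Han and Pappas [4] showed that Laplace noise can be reduced gradually at no cost. Andersson, Retschmeier, Nelson and Pagh [5] obtained lossless release in any order for a large class of additive noises. Zhang and He [9] and Wang et al. [10] also bound the loss to colluding analysts by their largest budget. Definition 2 is the coordinatewise version of this requirement. In all these works a recipient has one privacy level for the whole input, which is a case of width one. There they give finer guarantees than our constant factor. Taylor, Vippathalla and Coon [11] study sequential releases under collusion, with leakage measured by mutual information.

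Work on heterogeneous budgets has mostly considered one vector at a time. Jorgensen, Yu and Cormode [12] gave general-purpose mechanisms. Mean estimation is studied by Chaudhuri, Miagkov and Courtade [13] and by Cyffers and Ziani [14]. Cummings and Durfee [15] approximate an arbitrary function by one with prescribed individual sensitivities. Remark 1 is in the same spirit, and we do not count it among our main results.

Several of our tools are borrowed. The infimum formula used for Lemma 2 and Theorem 2 is McShane's [16]. Geometrically spaced budgets are a standard device for homogeneous releases (see the discussion in [5]). Differentiating in the bias of random inputs, as we do for Theorem 3, is familiar from fingerprinting arguments [17]. Lebeda [18] combines a common noise term with individual ones, as (2) does. Proving privacy by inverting the map from noise to output and bounding its Jacobian goes back to objective perturbation [19].

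## 6 Conclusion

We have determined, up to absolute constants, the worst-case cost of giving each recipient its own privacy vector. It is the square root of the width under pure privacy and the cube root under Gaussian privacy. For counts and scalar products, noise-dependent stretching removes the difference between the two models.

The results have three limitations. First, our mechanisms treat the privacy vectors as public, whereas the Stretching Mechanism also protects its vector. Second, the bounds in terms of the width need the whole family in advance, and we do not know the price when recipients arrive one at a time. Third, the general bounds are information-theoretic. The function of Lemma 2 may be expensive to evaluate, and the function of Theorem 2 has a number of items exponential in $w$. We also leave open the price for vector-valued functions.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

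Let $M$ be $u$-private, let $u(I)\le1$, and put $x'=x^{-I}$. Setting the items of $I$ to zero one at a time stays inside $D$. Hence $M(x)$ and $M(x')$ satisfy Definition 1 with budget $1$, in both directions.

Their total variation distance is therefore at most $(e-1)/(e+1)$ in the pure model and $2\Phi(1/2)-1$ in the Gaussian model. Both numbers are below $1/2$, so the two laws have a common part of mass at least $1/2$. Integrating the triangle inequality over this part gives
$$2\operatorname{err}(M)\ge\mathbb E|M(x)-f(x)|+\mathbb E|M(x')-f(x')|\ge\tfrac12|f(x)-f(x')|.$$
Taking the supremum over $x$ and $I$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Consider first one vector $u$. Split a set $I$ into the least possible number $\nu$ of parts of $u$-weight at most $1$. Such a split exists because $u_i\le1$. If $\nu\ge2$, any two parts have total weight above $1$, and averaging over pairs gives $\nu<2u(I)$. Setting the parts to zero in turn yields
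$$|f(x)-f(x^{-I})|\le\omega(u)\,(1+2u(I)). \tag{3}$$

Now let $R=\sum_br_b$ and $c_i=\min_br_bu^b_i$. Split $I$ into sets $I_b$ according to an index $b$ attaining this minimum. Applying (3) to each $I_b$ in turn gives
$$|f(x)-f(x^{-I})|\le R+2c(I).$$

Let $I(x,x')$ be the set of items on which $x$ and $x'$ differ. The two profiles become equal when these items are set to zero, so
$$|f(x)-f(x')|\le2R+4c(I(x,x')).$$
Define
$$g(x)=R+\inf_{x'\in D}\big[f(x')+4c(I(x,x'))\big].$$
The infimum lies between $f(x)-2R$ and $f(x)$, so $|g-f|\le R$. Changing item $i$ of $x$ changes each bracket by at most $4c_i$, so $S_i(g)\le4c_i$. ∎

### A.3 Proof of Theorem 1

At most $L$ recipients of each level $l\le k$ are selected for $g_{P,k}$. Lemma 2 therefore gives
$$|g_{P,k}-f|\le L\sum_{l\le k}2^l=2L\,2^k. \tag{4}$$
If $a\in P$ and $k(a)\le k$, some selected $b$ has $k(b)=k(a)$ and $u^b\le u^a$. Hence
$$S_i(g_{P,k})\le4\cdot2^{k(a)}u^a_i. \tag{5}$$

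*Privacy.* Fix a coalition $A$, an item $i$ and a pool $P$ meeting $A$. Let $a$ have the least level in $A\cap P$. From $P$, the coalition receives only answers of levels $k\ge k(a)$, and (5) applies to all of them.

In the pure model, their total loss is at most
$$\sum_{k\ge k(a)}\frac{4\cdot2^{k(a)}u^a_i}{8q2^k}=\frac{u^a_i}{q}\le\frac{u^A_i}q.$$
In the Gaussian model, their squared standardized changes sum to at most
$$\sum_{k\ge k(a)}\frac{16\cdot4^{k(a)}(u^a_i)^2}{25q\,4^k}=\frac{64(u^a_i)^2}{75q}\le\frac{(u^A_i)^2}q.$$
Summing over at most $q$ pools proves collusion resistance.

*Accuracy.* By Lemma 1, $2^{k(a)}\le2\omega(u^a)\le8\operatorname{opt}(u^a)$. By (4), the ratio $\operatorname{err}(M_a)/\operatorname{opt}(u^a)$ is at most $8(2L+8q)$ in the pure model and $8(2L+5\sqrt q)$ in the Gaussian model. Take $L=q=\lceil\sqrt w\,\rceil$ in the first case. Take $L=\lceil w^{1/3}\rceil$ and $q=L^2$ in the second. ∎

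### A.4 Proof of Theorem 2

The price is always at least $1$, so we may assume $w\ge6$. Put $K=w$ and $L=\lfloor\sqrt{K/6}\rfloor$. Choose an integer $m>2^KK^2$, and let $\eta=L/m\le1$.

*The profiles.* Let $G=\mathbb Z/2Lm\mathbb Z$, and let $|t|$ be the cyclic distance from $t\in G$ to $0$. Encode $t\in\{0,\dots,2Lm-1\}$ by the word $\gamma(t)\in\{0,1\}^{Lm}$ whose $i$-th bit, for $1\le i\le Lm$, is $1$ exactly when $i\le t<i+Lm$. The Hamming distance between $\gamma(t)$ and $\gamma(t')$ is $|t-t'|$.

To a pair $(\alpha,c)$, with $\alpha\in G^K$ and $c\in G^{\{0,1\}^K}$, associate the binary profile $x(\alpha,c)$ consisting of:

- for each recipient $a$, a *restricted block* holding $m$ copies of $\gamma(\alpha_a)$;
- for each $\sigma\in\{0,1\}^K$, a *shared block* holding $\gamma(c_\sigma)$.

The domain $D$ is the whole Boolean cube of this length. Put
$$z=\sum_\sigma c_\sigma\sigma\in G^K,\qquad \xi=\alpha-z,\qquad t=\sum_a\alpha_a.$$
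Call $(\alpha,c)$ *consistent* if $\xi\in\Xi=\{0,\dots,m-1\}^K$.

*The function.* For $x,x'\in D$, let $h_0$ be their Hamming distance on all the shared blocks, and $h_a$ their Hamming distance on restricted block $a$. Consider the metric
$$\Delta(x,x')=Lh_0+\sum_{a=1}^K\min(m,h_a).$$

Take two consistent pairs whose vectors $\alpha,\alpha'$ differ in $\nu$ coordinates. Their profiles are at distance $\Delta=Lh_0+\nu m$. Since $|z_a-z'_a|\le h_0$, consistency gives $|\alpha_a-\alpha'_a|\le m+h_0$. Therefore
$$\big||t|-|t'|\big|\le\min\{Lm,\ \nu(m+h_0)\}\le\nu m+Lh_0.$$
For the last step, use the first entry of the minimum if $\nu\ge L$ and the second otherwise. It follows that
$$f(x)=\min_{(\alpha,c)\text{ consistent}}\big[\,|t|+\Delta(x,x(\alpha,c))\,\big]$$
is $1$-Lipschitz for $\Delta$ and equals $|t|$ on the profile of each consistent pair.

*The budgets.* Let $u^a$ be $0$ on restricted block $a$ and $\eta$ elsewhere. Setting that block to zero changes $f$ by at most $m$, and a single item changes $f$ by at most $L$. Evaluating $f$ with the block set to zero and adding Laplace noise of scale $L/\eta=m$ shows that
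$$\operatorname{opt}(u^a)\le2m.$$

*Averaging a mechanism.* Suppose that $M$ is collusion-resistant and that $\operatorname{err}(M_a)\le Lm/4$ for all $a$. Given its output, draw independent bits $Y_a$ whose means are $M_a/(Lm)$ clipped to $[0,1]$.

The map $(\alpha,c)\mapsto(t,\xi)$ is a surjective homomorphism onto $G\times G^K$. Let $Q(y\mid t,\xi)$ be the probability that $Y=y$ when $(\alpha,c)$ is uniform on the fiber above $(t,\xi)$. Let $\mu_a(t,\xi)$ be the corresponding probability that $Y_a=1$. Translations carry uniform laws on fibers to uniform laws on fibers, which gives two relations valid for all $t$ and $\xi$.

First, adding $1$ to $c_\sigma$ flips one item and replaces $\xi$ by $\xi-\sigma$. Privacy for the full coalition gives
$$Q(y\mid t,\xi-\sigma)\le e^\eta Q(y\mid t,\xi). \tag{6}$$
Second, adding $1$ to $\alpha_a$ changes only restricted block $a$. It replaces $(t,\xi)$ by $(t+1,\xi+e_a)$, where $e_a$ is the $a$-th unit vector. The law of $Y_a$ is unchanged, so
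$$\mu_a(t+1,\xi)=\mu_a(t,\xi-e_a). \tag{7}$$

*The answers move slowly with $t$.* Let $\Psi(t)=\sum_a\mathbb E_\xi\,\mu_a(t,\xi)$, with $\xi$ uniform on $\Xi$. Fix $t$ and write $F_y(\zeta)=\mathbb E_\xi\,Q(y\mid t,\xi-\zeta)$. By (7),
$$\Psi(t+1)-\Psi(t)=\sum_{y\in\{0,1\}^K}\ \sum_{a:\,y_a=1}\big[F_y(e_a)-F_y(0)\big]. \tag{8}$$

For $a\ne b$ and any $\zeta$,
$$|F_y(\zeta+e_a+e_b)-F_y(\zeta+e_a)-F_y(\zeta+e_b)+F_y(\zeta)|\le2/m^2.$$
Indeed, the averages over $\xi_a$ and $\xi_b$ telescope. What remains is $m^{-2}$ times a sum of four probabilities, two with each sign.

Build up the vector $y$ one unit vector at a time. At most $\binom K2$ such second differences arise, so the inner sum in (8) is at most
$$F_y(y)-F_y(0)+K^2/m^2.$$
Now apply (6) with $\sigma=y$, which gives $F_y(y)\le e^\eta F_y(0)$. This choice of a different neighbor for each output is where pure privacy is used. Since $\sum_yF_y(0)=1$ and $e^\eta-1\le2\eta$, we obtain
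$$\Psi(t+1)-\Psi(t)\le2\eta+2^KK^2/m^2.$$
Summing over $t=0,\dots,Lm-1$ gives
$$\Psi(Lm)-\Psi(0)<2L^2+L\le3L^2\le K/2.$$

On the other hand, $f=|t|$ whenever $\xi\in\Xi$. The assumed accuracy thus gives $\Psi(0)\le K/4$ and $\Psi(Lm)\ge3K/4$, a contradiction.

Some recipient therefore has error above $Lm/4$, and the price is at least $L/8$. Finally, $L\ge\frac12\sqrt{w/6}$ implies $L/8\ge\sqrt w/40$. ∎

### A.5 Proof of Theorem 3

*The family.* Consider first the count with $n=p^3$, where $p$ is prime. Index both the items and the recipients by $\mathbb F_p^3$, and put
$$T_a=\{j: j_3=a_1j_1+a_2j_2+a_3\},\qquad \eta=\frac1{2p^2}.$$
Let $u^a$ be $0$ on the plane $T_a$ and $\eta$ elsewhere. Omitting $T_a$ and adding noise of scale $1/\eta$ shows that $\operatorname{opt}(u^a)\le3p^2$ in both models.

Each plane has $p^2$ points, and each point lies on $p^2$ of the planes. Two distinct planes share no point if they are parallel, and $p$ points otherwise. The incidence matrix $B$, with rows indexed by planes, thus satisfies
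$$BB^\top=p^2I+p\mathbf 1\mathbf 1^\top-p\Pi,$$
where $\Pi_{ab}=1$ if $(a_1,a_2)=(b_1,b_2)$ and $\Pi_{ab}=0$ otherwise. Since $\Pi$ is positive semidefinite, $\|B^\top h\|_2^2\le p^2\|h\|_2^2$ whenever the entries of $h$ sum to zero.

*A test for each item.* Let $M$ be collusion-resistant. Let $Y_a$ be $M_a/p^3$ clipped to $[0,1]$, and let $\bar Y$ be the average of the $Y_a$. Define
$$R_j=\bar Y-p^{-2}\sum_{a:\,j\in T_a}Y_a.$$
Numbers in $[0,1]$ have empirical variance at most $1/4$. Hence, for every outcome,
$$\sum_jR_j^2=p^{-4}\|B^\top(Y-\bar Y\mathbf 1)\|_2^2\le p^{-2}\cdot\frac{p^3}4=\frac p4. \tag{9}$$

Let the items be independent bits of mean $\tau$, and put $\Psi(\tau)=\mathbb E\bar Y$. When $j\in T_a$, the law of $Y_a$ does not depend on $x_j$. So for $0<\tau<1$,
$$\Psi'(\tau)=\sum_j\big(\mathbb E[\bar Y\mid x_j=1]-\mathbb E[\bar Y\mid x_j=0]\big)=\sum_j\big(\mathbb E[R_j\mid x_j=1]-\mathbb E[R_j\mid x_j=0]\big).$$

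Fix $j$ and the values of the other items. Let $P_0,P_1$ be the densities of $Y$ for $x_j=0,1$ with respect to a common measure, and let $P_\tau=\tau P_1+(1-\tau)P_0$. Convexity of $1/t$ and (1) give $\int(P_1-P_0)^2/P_\tau\le4\eta^2$. By the Cauchy–Schwarz inequality,
$$\Big|\int R_j(P_1-P_0)\Big|\le2\eta\Big(\int R_j^2P_\tau\Big)^{1/2}.$$
Average over the other items using Jensen's inequality, sum over $j$, and apply (9):
$$\Psi'(\tau)\le2\eta\sum_j\sqrt{\mathbb ER_j^2}\le2\eta\sqrt{p^3\cdot p/4}=\tfrac12.$$

If all errors are at most $\lambda p^3$, then $\Psi(0)\le\lambda$ and $\Psi(1)\ge1-\lambda$. Thus $\lambda\ge1/4$, and the price is at least $p/12$.

*Other parameters.* If $\min(w,n)<8$, the claimed bound is below $1$. Otherwise, Bertrand's postulate gives a prime $p$ between $\frac12\min(w,n)^{1/3}$ and $\min(w,n)^{1/3}$. Use the construction on $p^3$ items. Give every remaining item budget $\eta$ for all recipients, and hold it at $0$ in the argument above. For the scalar product, also give the second profile budget $\eta$ throughout and hold it at the all-ones vector. The bound $\operatorname{opt}(u^a)\le3p^2$ holds in each case. ∎

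### A.6 Proof of Lemma 3

Put $\beta=16L^2$, $\sigma=12L$ and $W_j=\langle\rho_j,N\rangle/\beta$. The five functions $\kappa$, $\kappa'$, $\kappa''$, $t\kappa(t)$ and $t\kappa'(t)$ are bounded by $1$ in absolute value. Also, $1-\kappa(t)\le t^2/2$.

*Accuracy.* We have $\sum_j\|\rho_j\|_1\le Ks\le L^3s$. Hence at most $Ls$ terms lie outside $J$, and
$$\sum_j\mathbb E[1-\kappa(W_j)]\le\frac{\sigma^2}{2\beta^2}\sum_j\|\rho_j\|_1\le Ls.$$
Omitting $T_a$ costs at most $s$, and the noise costs at most $(9+12L)s$. The total is at most $(10+14L)s\le24Ls$.

*A change of variables.* Terms outside $J$ are not used, so from now on all sums run over $J$. Put $\theta_l=y_l/s$, and let $\theta$ range over the whole box $[0,1/s]^J$. Since $|T_a|\le s$,
$$\Big\|\sum_l\theta_l\rho_l\Big\|_\infty\le1. \tag{10}$$
Define
$$\Gamma=\sum_l\theta_l\kappa(W_l),\qquad U=Z+\Gamma,\qquad V=N-\sum_l\theta_l\kappa(W_l)\rho_l.$$
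Then $M_a=s(U+V_a)$. Changing $y_j$ moves $\theta_j$ by $1/s$. It therefore suffices to show that the log-density of $(U,V)$, at each point, is $\frac12$-Lipschitz in $\theta_j$.

The map $N\mapsto V$ has Jacobian $I-H$, where
$$H=\frac1\beta\sum_l\theta_l\kappa'(W_l)\rho_l\rho_l^\top.$$
By (10) and $\|\rho_l\|_1\le L^2$, every column of the symmetric matrix $H$ has $\ell_1$ norm at most $L^2/\beta=1/16$. The map is thus the identity minus a smooth contraction, so it is a diffeomorphism of $\mathbb R^K$. Moreover, $\det(I-H)>0$ and $\|(I-H)^{-1}\|_{1\to1}\le2$.

Up to an additive constant, the log-density of $(U,V)$ is
$$-\frac{\|N\|_2^2}{2\sigma^2}-\log\det(I-H)-\frac{|U-\Gamma|}9. \tag{11}$$
Here $N$ is the preimage of $V$, which is smooth in $\theta$ by the implicit function theorem.

*Differentiating.* Fix $(U,V)$, and let a dot denote the derivative in $\theta_j$. Differentiating the definition of $V$ gives
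$$\dot N=\kappa(W_j)\rho_j+H\dot N.$$
Consequently $\|\dot N\|_1\le2L^2$, and (10) yields
$$\sum_l\theta_l|\dot W_l|\le\frac{\|\dot N\|_1}\beta\le\frac18. \tag{12}$$
We now bound the three parts of (11).

For the first part, symmetry of $H$ gives
$$\langle N,\dot N\rangle=\beta W_j\kappa(W_j)+\langle HN,\dot N\rangle.$$
The vector $HN=\sum_l\theta_lW_l\kappa'(W_l)\rho_l$ has $\ell_\infty$ norm at most $1$, by (10). The derivative of the first part is therefore at most $(\beta+2L^2)/\sigma^2=1/8$ in absolute value.

The derivative of the second part is $\operatorname{tr}((I-H)^{-1}\dot H)$, where
$$\dot H=\frac1\beta\Big(\kappa'(W_j)\rho_j\rho_j^\top+\sum_l\theta_l\kappa''(W_l)\dot W_l\,\rho_l\rho_l^\top\Big).$$
For each $l$ we have $|\rho_l^\top(I-H)^{-1}\rho_l|\le2L^2$. By (12), the trace is at most $\frac18(1+\frac18)=\frac9{64}$ in absolute value.

For the third part, (12) gives $|\dot\Gamma|\le1+\frac18$. This part is therefore $\frac18$-Lipschitz in $\theta_j$.

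The three bounds sum to $25/64<1/2$. ∎

### A.7 Proof of Theorem 4

*From items to terms.* Let $\tilde u^a_j$ be the least budget that recipient $a$ has on an item of term $j$. Each item occurs in only one term. So a mechanism on the terms that is collusion-resistant for $(\tilde u^a)$ is also collusion-resistant for $(u^a)$.

We have $\omega(u^a)\ge1$. Let the *scale* $s_a$ be the least power of two exceeding $\omega(u^a)$. By Lemma 1,
$$s_a\le2\omega(u^a)\le8\operatorname{opt}(u^a). \tag{13}$$
Put $T_a=\{j:\tilde u^a_j<1/s_a\}$. We claim that $|T_a|<s_a$. Otherwise, take $s_a$ terms of $T_a$ and an item of least budget in each. These items have total budget at most $1$. Setting them to zero in the all-ones profile lowers $f$ by $s_a>\omega(u^a)$, which is impossible.

*From one scale to all scales.* Suppose that the recipients of each scale $s$ are served by a mechanism with two properties:

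- (a) the answer of $a$ is a function of data-independent noise and of the terms outside $T_a$;
- (b) the answers are jointly private with budget $1/(2s)$ for each term.

Run these mechanisms independently, and fix a coalition $A$ and a term $j$. By (a), the view of $A$ at scale $s$ can depend on $y_j$ only if $1/s\le\max_{a\in A}\tilde u^a_j$. The sum of $1/(2s)$ over these powers of two is at most $\max_{a\in A}\tilde u^a_j$. By (b) and composition, the release is collusion-resistant.

*The bound in $w$.* In the Gaussian model, this follows from Theorem 1. In the pure model, partition the recipients into at most $w$ chains. Among the members of a chain with scale $s$, one with the least vector has a set $T_a$ containing all the others. Its answer can be given to all of them without violating (a).

At most $w$ answers are thus needed at each scale. Lemma 3 provides them, with properties (a) and (b) and error at most $24\lceil w^{1/3}\rceil s$. By (13), the price is at most $192\lceil w^{1/3}\rceil$.

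*The bound in $n$.* If $s>n^{2/3}$, answer $0$. The error is at most $n\le n^{1/3}s$.

Otherwise, draw independent noises $Z_0,\dots,Z_n$ of scale $4s$, Laplace or Gaussian according to the model, and answer
$$M_a=\Big(Z_0+\sum_jy_j\Big)-\sum_{j\in T_a}(y_j+Z_j).$$
The terms of $T_a$ cancel, which gives (a). The answers are computed from $n+1$ noisy statistics, and each term changes two of them by at most $1$, which gives (b). Each noise has variance at most $32s^2$, so
$$\operatorname{err}(M_a)\le s+\sqrt{32s^2(|T_a|+1)}\le7s^{3/2}\le7n^{1/3}s.$$
By (13), the price is at most $56n^{1/3}$. Taking the better of the two bounds proves the theorem. ∎
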